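# EXACT RIEMANN SUM REPRESENTATION OF POSITIVE QUADRATURE FORMULAE FOR DOUBLING MEASURES ON CONNECTED SETS

Claude

*Autonomous unpublished manuscript*

Let a probability measure with doubling constant $2^D$ be given on a compact connected Euclidean set of diameter one. We show that every positive quadrature formula of degree $t$ with nodes in this set is a Riemann sum whose cells have diameter at most $C(D/t)\log(2+\min\{\gamma,t/D\})$. Here $\gamma\in[1,\infty]$ is the quasiconvexity constant of the set and $C$ is absolute. For $D\ge10$ the bound, truncated at one, is sharp in all three parameters up to an absolute factor. We also give a boundary-adapted bound on convex bodies and an application to stochastic programming with recourse.

## 1. INTRODUCTION

This paper concerns the partitions by which a discretized stochastic programming problem is compared with the original one.

Let $m$ be a Borel probability measure with compact support $S\subset R^l$. Let $\Sigma_0$ be the algebra of Borel sets whose boundary in $S$ has measure zero. Lepp [13] considers the minimization of

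$$c^{\mathrm T}x+\int_S q^{\mathrm T}(s)\,y(s)\,m(\mathrm ds) \tag{1.1}$$

over $x\in X$ and Riemann integrable $y(\cdot)$ subject to

$$y(s)\in Y,\qquad Ax+Wy(s)\ge b(s), \tag{1.2}$$

where $X$ and $Y$ are bounded polyhedra. He replaces the integral by a quadrature formula with nodes $s_i$ and weights $m_i>0$. To return from the nodes to $S$ he uses a lemma of Vainikko ([16]; [13], Lemma 2.1). For a convergent quadrature process the lemma provides partitions of $S$ into cells $A_i\in\Sigma_0$ with

$$s_i\in A_i,\qquad \max_i\operatorname{diam}A_i\to0,\qquad \max_i|m_i/m(A_i)-1|\to0 .$$

We ask the following question. *If the formula is exact for polynomials of degree $t$, how small can the cells be when $m(A_i)=m_i$ is required exactly?*

We answer it for doubling measures on connected sets. Let the doubling constant be $2^D$. Let any two points be joined in $S$ by a curve at most $\gamma$ times as long as their distance, where $\gamma=\infty$ means that $S$ is only connected. Put

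$$\Phi(D,\gamma,t)=\min\Big\{1,\ \frac Dt\log\Big(2+\min\Big\{\gamma,\frac tD\Big\}\Big)\Big\}. \tag{1.3}$$

Cells of diameter at most $C\,\Phi\operatorname{diam}S$ always exist (Theorem 3.1). For every $D\ge10$, $\gamma$ and $t$ this is best possible up to an absolute factor (Theorem 4.1). The bound does not involve $l$, the number of nodes or the size of the weights. For the uniform measure on an arbitrary convex body we also obtain cells of diameter $Cl^{3/2}/t$ in a metric of Dubiner type (Theorem 3.2). In fixed dimension such cells have thickness $O(t^{-2})$ at the boundary.

For Gaussian formulae on an interval, exact partitions follow from the Chebyshev–Markov–Stieltjes separation theorem ([15], Section 3.41), whose proof uses the order of the line. In several variables the closest results known to us concern the sphere $\mathbb S^d$. Yudin [18] bounded the covering radius of spherical $t$-designs, and Grabner and Tichy [8] bounded their Wasserstein distance $\mathcal W_1$ from the uniform measure. Borda and Cuenin ([2], Corollary 9) proved

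$$\mathcal W_p\le 14\,d\max\{d\log(100d),\,p\}/t,\qquad 1\le p<\infty .$$

They also give smoothing inequalities for $\mathcal W_\infty$ on the torus and the sphere. In [3], $\mathcal W_\infty$ is estimated through $\mathcal W_p$ with a loss depending on the number of points.

An exact partition with cells of diameter $\delta$ gives $\mathcal W_p\le\mathcal W_\infty\le\delta$. On the sphere our bound is therefore $Cd/t$ for all $p\le\infty$. It applies equally to Lipschitz domains, to doubling weights and to connected fractals.

Our approach uses no orthogonal expansions and no smoothness of $S$. We verify Hall's marriage condition by a polynomial majorant assembled from all dyadic scales. Section 2 contains the definitions and auxiliary results, Section 3 the upper bounds and their application to (1.1)–(1.2), and Section 4 the lower bounds.

## 2. DISCRETIZATION OF THE MEASURE

Below, $C$ denotes positive absolute constants and $|\cdot|$ the Euclidean norm. By $\Pi_t$ we denote the polynomials of total degree at most $t$, where $t\ge1$. Let $\rho$ be a metric inducing the usual topology of $S$, and let $B(z,r)=\{s\in S\mid\rho(s,z)<r\}$.

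**Definition 2.1.** Distinct nodes $s_1,\dots,s_n\in S$ and weights $m_i>0$ form a *positive formula of degree $t$* if

$$\sum_{i=1}^n m_iP(s_i)=\int_SP\,\mathrm dm\qquad(P\in\Pi_t).$$

A *Riemann partition* for the formula is a partition of $S$ into sets $A_i\in\Sigma_0$ with $s_i\in A_i$ and $m(A_i)=m_i$. Its *mesh* is the largest $\rho$-diameter of a cell. The cells need not be connected.

We impose two restrictions.

**A 1)** $S$ is connected and has more than one point. A number $\gamma\in[1,\infty]$ is given, and if $\gamma<\infty$, then any $s,s'\in S$ are joined in $S$ by a curve of $\rho$-length at most $\gamma\rho(s,s')$.

**A 2)** $m(B(s,2r))\le2^Dm(B(s,r))$ for all $s\in S$ and $r>0$, where $D\ge1$.

**Remark 2.1.** Under A 1) and A 2) the measure has no atoms. Indeed, given $s$, for all large $j$ there is $z_j$ with $\rho(s,z_j)=4^{-j}$. The balls $B(z_j,4^{-j}/2)$ are disjoint, and each has measure at least $4^{-D}m(\{s\})$.

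**Lemma 2.1.** Let $m$ have no atoms, and let a positive formula satisfy

$$\sum_{s_i\in F}m_i\le m\{s\mid\rho(s,F)<\delta\} \tag{2.1}$$

for every nonempty set $F$ of nodes. Then for every $\delta'>\delta$ it has a Riemann partition of mesh at most $2\delta'$.

Proof. Choose $r\in(\delta,\delta')$ so that all the sets $\{s\mid\rho(s,s_i)=r\}$ have measure zero. The balls $B(s_i,r)$ then belong to $\Sigma_0$. They cover $S$, by (2.1) for the set of all nodes and because $S$ is the support of $m$.

Let $E$ run over the atoms of the finite algebra generated by these balls. By (2.1) and the max-flow min-cut theorem there are numbers $\mu_{iE}\ge0$, vanishing unless $E\subset B(s_i,r)$, such that $\sum_E\mu_{iE}=m_i$ and $\sum_i\mu_{iE}=m(E)$.

Since $m$ has no atoms, Fubini's theorem gives a unit vector $\theta$ with $(m\times m)\{\theta^{\mathrm T}(s-s')=0\}=0$. All hyperplanes orthogonal to $\theta$ have measure zero. Cut each $E$ by such hyperplanes into pieces of measures $\mu_{iE}$, indexed by the $i$ with $E\subset B(s_i,r)$. Let $A_i$ be the union of the pieces with index $i$. Finally move each node into its own cell. This changes neither the measures nor membership in $\Sigma_0$, and $A_i\subset B(s_i,r)$. □

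To verify (2.1) we need polynomials which separate distant sets.

**Definition 2.2.** An *$(r,\varepsilon)$-partition of unity* on $(S,\rho)$ is a finite family of polynomials $\psi_j$ and points $z_j\in S$ such that for all $s\in S$

$$\psi_j(s)\ge0,\qquad\sum_j\psi_j(s)=1,\qquad\sum_{j:\ \rho(s,z_j)>r}\psi_j(s)\le\varepsilon .$$

Its degree is the largest degree of the $\psi_j$.

Localized polynomial partitions of unity on smooth domains appear in [6]. We begin with the ball, using a Jackson kernel on the sphere in the manner of [14].

**Lemma 2.2.** For integers $N\ge k\ge1$ and $0<r\le1$, the Euclidean unit ball of $R^k$ has an $(r,2^{-N})$-partition of unity of degree at most $16\pi N/r$.

Proof. Let $M=\lceil16\pi/r\rceil$ and

$$K(\cos\theta)=\Big(\frac{\sin(M\theta/2)}{M\sin(\theta/2)}\Big)^{2N}.$$

Then $K$ is a polynomial of degree $N(M-1)$. We have $K(\cos\theta)\ge(2/\pi)^{2N}$ for $0\le\theta\le\pi/M$, and $K(\cos\theta)\le(\pi/(M\theta))^{2N}$ for $0<\theta\le\pi$. Since $k\le N$ and $(\pi/2)^3<4$,

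$$\int_0^\pi K(\cos\theta)\sin^{k-1}\theta\,\mathrm d\theta\ge\frac{4^{-N}}k\Big(\frac\pi M\Big)^k,\qquad
\int_{8\pi/M}^\pi K(\cos\theta)\sin^{k-1}\theta\,\mathrm d\theta\le\frac{8^{-N}}k\Big(\frac\pi M\Big)^k .$$

Split $\mathbb S^k$ into finitely many Borel sets $E_j$ of geodesic diameter at most $r/2$, and choose a point in each. Let $\psi_j(v)$ be the integral of $K(v^{\mathrm T}v')$ over $v'\in E_j$, divided by the integral over the whole sphere. As $8\pi/M\le r/2$, this is an $(r,2^{-N})$-partition of unity on $\mathbb S^k$ with the geodesic metric.

For $s$ in the ball, average $\psi_j$ over the two points $(s,\pm\sqrt{1-|s|^2})$. This gives a polynomial in $s$ of no larger degree. Project the chosen points to the ball. Since the projection does not increase distances, we obtain the required family. □

The next condition says that each small ball of $S$ can be magnified by a polynomial map which stays bounded on all of $S$.

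**A 3)** The $\rho$-diameter of $S$ is one, and an integer $k\ge1$ and a number $\alpha\in(0,1]$ are given. For every $z\in S$ and $0<r\le1$ there is a polynomial map $Z$ of degree at most $4/r$, taking $S$ into the unit ball of $R^k$, such that

$$\rho(s,z)\le r,\quad\rho(s',z)\le r,\quad\rho(s,s')\ge r/2\quad\Longrightarrow\quad|Z(s)-Z(s')|\ge\alpha .$$

In the following proof we demand more accuracy on coarse scales, where it costs less. This device is familiar from quantum phase estimation (see e.g. [12]).

**Lemma 2.3.** Let A 3) hold and let $D\ge1$. Put $\kappa=C(1+k/D)/\alpha$ with a sufficiently large $C\ge1$. If $E_0,E_1\subset S$ are at distance at least $d>0$ and $N\ge D$, then there is a polynomial $p$ of degree at most $\kappa N/d$ with

$$0\le p\le1\ \text{ on }S,\qquad p\le2^{-N}\ \text{ on }E_0,\qquad p\ge1-2^{-N}\ \text{ on }E_1 .$$

Proof. Let $(\psi_j,z_j)$ be an $(r,\varepsilon)$-partition of unity on $S$ with $r\le1$. Let $Z_j$ be the map of A 3) for $z_j$ and $r$. Let $(\chi_i,v_i)$ be an $(\alpha/3,\varepsilon')$-partition of unity on the unit ball of $R^k$. By A 3) the set

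$$S_{ji}=\{s\in S\mid\rho(s,z_j)\le r,\ |Z_j(s)-v_i|\le\alpha/3\}$$

has diameter at most $r/2$. To the polynomial $\psi_j\cdot(\chi_i\circ Z_j)$ assign a point of $S_{ji}$, or any point of $S$ if $S_{ji}$ is empty. These polynomials are nonnegative on $S$ and have sum one there. At a point $s$, those with $s\notin S_{ji}$ contribute at most $\varepsilon+\varepsilon'$. Hence they form an $(r/2,\varepsilon+\varepsilon')$-partition of unity.

The constant $1$ is a $(1,0)$-partition of unity. Let $K\ge0$ be the least integer with $2^{-K}\le d/3$. Apply the construction with $r=2^{-i}$ for $i=0,\dots,K-1$, taking $\varepsilon'=2^{-N_i}$ and $N_i=\lceil N\rceil+k+K-i$. The result is a $(d/3,2^{-N})$-partition of unity. By Lemma 2.2 its degree is at most

$$\frac C\alpha\sum_{i<K}2^iN_i\le\frac{C(N+k)}{\alpha d}\le\frac{\kappa N}d .$$

Let $p$ be the sum of those of its members whose points are within distance $d/3$ of $E_1$. □

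We verify A 3) in two situations, using the same polynomial in both. For $0<r\le1$ let $\nu$ be the largest odd integer not exceeding $1/r$, so that $\nu\ge1/(3r)$. With the Chebyshev polynomial $T_\nu$ put

$$\varphi(\tau)=\Big(\frac{T_\nu(\tau/2)}{\nu\tau/2}\Big)^4 .$$

This is an even polynomial of degree $4(\nu-1)$. We have $|T_\nu(u)|=|\sin(\nu\arcsin u)|$, and $\sin u\ge\frac{23}{24}u$ on $[0,\frac12]$. Therefore

$$0\le\varphi(\tau)\le\min\{1,(6r/|\tau|)^4\}\quad(|\tau|\le2),\qquad\varphi(\tau)\ge5/6\quad(|\tau|\le r). \tag{2.2}$$

The first verification uses Gaussian projections of doubling sets, an idea taken from [10].

**Lemma 2.4.** Let $\rho$ be the Euclidean metric, let $\operatorname{diam}S=1$, and let A 2) hold. Then A 3) holds with $k\le CD$ and $\alpha=1/84$.

Proof. The map $H(s)=\varphi(|s-z|)(s-z)/r$ is polynomial of degree at most $4/r$, and $H(z)=0$. By (2.2), $|H|\le6$ on $S$, and $|H(s)-(s-z)/r|\le1/6$ when $|s-z|\le r$. Hence $|H(s)-H(s')|\ge1/6$ for the pairs in A 3).

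Let $R>0$ and $0<\varepsilon\le1$. Consider an $\varepsilon R$-separated subset of $\{s\in S\mid|s-z|\le R\}$. The balls of radius $\varepsilon R/2$ about its points are disjoint and lie in $B(z,2R)$. By A 2) each has measure at least $(\varepsilon/12)^Dm(B(z,2R))$. So the subset has at most $(12/\varepsilon)^D$ points. For a standard Gaussian vector $g$ in $R^l$, Dudley's entropy inequality ([17], Section 8.1) gives

$$\mathsf E\sup_{s\in S,\ |s-z|\le R}|g^{\mathrm T}(s-z)|\le CR\int_0^1\sqrt{D\log(12/\varepsilon)}\,\mathrm d\varepsilon\le CR\sqrt D .$$

For $2^{j-1}r<|s-z|\le2^jr$ we have $\varphi(|s-z|)\le C16^{-j}$. Summing over these shells and the central ball, we get $\mathsf E\sup_S|g^{\mathrm T}H|\le C\sqrt D$.

Let $G$ be a $k\times l$ matrix with independent standard Gaussian entries. The matrix deviation inequality ([17], Theorem 9.1.1) states that for every bounded $V\subset R^l$

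$$\mathsf E\sup_{v\in V}\big||Gv|-\sqrt k\,|v|\big|\le C\,\mathsf E\sup_{v\in V}|g^{\mathrm T}v| .$$

Take $V=H(S)-H(S)$, which contains $H(S)$. For a suitable $k\le CD$ there is then a matrix $G$ with $\big||Gv|/\sqrt k-|v|\big|\le1/12$ on $V$. The map $Z=GH/(7\sqrt k)$ has the required properties. □

Now let $S$ be a convex body. Let $\mathcal L$ be the compact set of affine functions $\lambda$ with $0\le\lambda\le1$ on $S$, and put

$$\rho_S(s,s')=\max_{\lambda\in\mathcal L}\big|\sqrt{\lambda(s)}-\sqrt{\lambda(s')}\big| . \tag{2.3}$$

This is an affine invariant form of the metric used in [5], [7]. The $\rho_S$-diameter of $S$ is one. If $\|\cdot\|$ is the norm with unit ball $S-S$, then $\|s-s'\|=\max_{\mathcal L}|\lambda(s)-\lambda(s')|$. Consequently

$$\tfrac12\|s-s'\|\le\rho_S(s,s')\le\|s-s'\|^{1/2}. \tag{2.4}$$

**Lemma 2.5.** For a convex body $S\subset R^l$ with the metric $\rho_S$, condition A 1) holds with $\gamma=\pi/2$, and A 3) holds with $k=l$ and $\alpha=1/(1800\sqrt l)$. The uniform measure satisfies A 2) with $D=2l$.

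Proof. For $u,v\ge0$ and $0<\tau<1$, the Cauchy–Schwarz inequality gives $(1-\tau)u+\tau v\ge\tau(1-\tau)(\sqrt u+\sqrt v)^2$. Hence

$$\Big|\frac{\mathrm d}{\mathrm d\tau}\sqrt{(1-\tau)u+\tau v}\Big|\le\frac{|\sqrt u-\sqrt v|}{2\sqrt{\tau(1-\tau)}} .$$

Integration shows that the segment from $s$ to $s'$ has length at most $\frac\pi2\rho_S(s,s')$.

Next, $|\sqrt{(3u+v)/4}-\sqrt u|\le\frac12|\sqrt v-\sqrt u|$. This follows by squaring if $v\ge u$, and by concavity if $v<u$. So the homothety with centre $s$ and ratio $1/4$ maps $B(s,2r)$ into $B(s,r)$. This gives $D=2l$ (cf. [5], Theorem 2.3).

It remains to prove A 3). Fix $z$ and $r$. For $\lambda\in\mathcal L$ write $a=\sqrt{\lambda(z)}$ and define

$$\xi_\lambda=\frac{\nabla\lambda}{r(a+r)},\qquad
g_\lambda(u)=\frac1{144\,r(a+r)}\int_0^u\big[\varphi(\sqrt v-a)+\varphi(\sqrt v+a)\big]\,\mathrm dv .$$

The integrand is even in $\sqrt v$, so $g_\lambda$ is a polynomial of degree at most $2/r$. By (2.2), the integral over $[0,1]$ is

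$$\int_{-1}^12|\tau|\varphi(\tau-a)\,\mathrm d\tau\le32ra+144r^2 .$$

Thus $0\le g_\lambda\le1$ on $[0,1]$. Moreover $g_\lambda'\ge1/(180\,r(a+r))$ on the interval $\{u\in[0,1]\mid|\sqrt u-a|\le r\}$. For $s,s'$ as in A 3) and $v=s-s'$ it follows that

$$\big[g_\lambda(\lambda(s))-g_\lambda(\lambda(s'))\big]\,\xi_\lambda^{\mathrm T}v\ge(\xi_\lambda^{\mathrm T}v)^2/180 . \tag{2.5}$$

Take $\lambda$ attaining the maximum in (2.3), and let $\sigma=\sqrt{\lambda(s)}+\sqrt{\lambda(s')}$. Then $\sigma\ge r/2$ and $a+r\le\sigma+2r\le5\sigma$. For this $\lambda$,

$$|\xi_\lambda^{\mathrm T}v|\ge\frac{\sigma r/2}{r(a+r)}\ge\frac1{10}. \tag{2.6}$$

Following [11], let $M=\sum_i\mu_i\xi_{\lambda_i}\xi_{\lambda_i}^{\mathrm T}$ maximize the determinant over the convex hull of the matrices $\xi_\lambda\xi_\lambda^{\mathrm T}$. Here the sum is finite, $\mu_i\ge0$ and $\sum\mu_i=1$. The vectors $\xi_\lambda$ span $R^l$, so $M$ is positive definite. Differentiating $\log\det$ in the direction $\xi_\lambda\xi_\lambda^{\mathrm T}-M$ gives $\xi_\lambda^{\mathrm T}M^{-1}\xi_\lambda\le l$ for all $\lambda$. Hence (2.6) implies $|M^{1/2}v|\ge1/(10\sqrt l)$. Put

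$$Z(s)=\sum_i\mu_i\,g_{\lambda_i}(\lambda_i(s))\,M^{-1/2}\xi_{\lambda_i}.$$

For a unit vector $e$ we have $(e^{\mathrm T}Z(s))^2\le\sum_i\mu_i(e^{\mathrm T}M^{-1/2}\xi_{\lambda_i})^2=1$. So $|Z|\le1$ on $S$. By (2.5),

$$(Z(s)-Z(s'))^{\mathrm T}M^{1/2}v\ge|M^{1/2}v|^2/180 .$$

Therefore $|Z(s)-Z(s')|\ge1/(1800\sqrt l)$. □

## 3. CONDITIONS FOR THE EXISTENCE OF FINE RIEMANN PARTITIONS

**Proposition 3.1.** Let A 1)–A 3) hold. Then every positive formula of degree $t$ has a Riemann partition of mesh at most

$$\frac{C(D+k)}{\alpha t}\log\Big(2+\min\Big\{\gamma,\frac tD\Big\}\Big).$$

Proof. With $\kappa$ from Lemma 2.3 put

$$h=420\,\frac{\kappa D}t\log\Big(2+\min\Big\{\gamma,\frac tD\Big\}\Big).$$

By Lemma 2.1 it is enough to prove (2.1) with $\delta=4h$. Fix $F$ and write $u(s)=\rho(s,F)$. We shall construct $P\in\Pi_t$ such that

$$P\ge0\ \text{ on }S,\qquad P\ge1\ \text{ on }F,\qquad\int_SP\,\mathrm dm\le m\{u<4h\}. \tag{3.1}$$

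Applying the formula to $P$ then gives (2.1).

If $u<4h$ everywhere, take $P=1$. Otherwise $h\le1/4$, and by connectedness the compact set $\Gamma=\{2h\le u\le3h\}$ is nonempty. Introduce the notations

$$w(s)=\rho(s,\Gamma),\qquad U=\{u<2h\},\qquad V=\{u>3h\},\qquad G=\{w<h\}.$$

Note that $G\subset\{h<u<4h\}$. The polynomial $P$ will be almost zero on $G$, and this saving will cover its errors elsewhere.

Take a maximal $2h$-separated subset of $\Gamma$. The balls of radius $h$ about its points are disjoint and lie in $G$. For $i\ge1$ the concentric balls of radius $2^{i+1}h$ cover $\{w<2^ih\}$. By A 2),

$$m\{w<2^ih\}\le2^{D(i+1)}m(G)\qquad(i\ge1). \tag{3.2}$$

*Construction.* Let $J\ge1$ be the least integer with $2^J\ge\min\{\gamma,1/h\}$. Since $1/h\le t/D$,

$$J\le3\log(2+\min\{\gamma,t/D\}). \tag{3.3}$$

Let $K\ge0$ be the least integer with $2^{J+K+1}h>1$. Put $\varepsilon_j=2^{-10D(J+j)}$ for $j\ge0$, and

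$$U_j=U\cap\{w\ge2^{J+j}h\},\qquad V_j=V\cap\{w\ge2^{J+j}h\}\qquad(1\le j\le K).$$

If $K\ge1$, then $2^J<1/h$, and therefore $\gamma\le2^J$. Every curve joining $U$ to $V$ meets $\Gamma$. So A 1) gives $\rho(U_j,V)\ge2^jh$ and $\rho(V_j,U)\ge2^jh$. Also $\rho(U_j,G)\ge(2^{J+j}-1)h\ge2^jh$. Lemma 2.3 thus provides polynomials $p_0$ and $f_j,g_j$ $(1\le j\le K)$, with values in $[0,1]$ on $S$, such that

$$\begin{aligned}
p_0&\ge1-\varepsilon_0\ \text{ on }F,& p_0&\le\varepsilon_0\ \text{ on }\{u\ge h\},\\
f_j&\ge1-\varepsilon_j\ \text{ on }U_j,& f_j&\le\varepsilon_j\ \text{ on }G\cup V,\\
g_j&\ge1-\varepsilon_j\ \text{ on }U,& g_j&\le\varepsilon_j\ \text{ on }V_j .
\end{aligned}$$

Those with index $j$ have degree at most $10\kappa D(J+j)/(2^jh)$. Define

$$p_j=f_j+(1-f_j)\,g_j\,p_{j-1}\quad(1\le j\le K),\qquad p=p_K,$$

$$P=p+\frac{p(1-p)}{1-2\varepsilon_0}.$$

By (3.3) and the choice of $h$,

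$$\deg P\le\frac{20\kappa D}h\Big(J+2\sum_{j\ge1}\frac{J+j}{2^j}\Big)=\frac{20\kappa D(3J+4)}h\le\frac{140\kappa DJ}h\le t .$$

*Pointwise estimates.* On $S$ we have $0\le p_j\le1$ and

$$p_j\le f_j+\min\{g_j,p_{j-1}\},\qquad1-p_j\le\min\{1-f_j,\ (1-g_j)+(1-p_{j-1})\}.$$

Since $\sum_{i>j}\varepsilon_i\le\varepsilon_j$, iteration gives

$$\begin{aligned}
p&\le2\varepsilon_0\ \text{ on }G\cup V,& p&\le3\varepsilon_j\ \text{ on }V_j,\\
1-p&\le2\varepsilon_0\ \text{ on }F,& 1-p&\le2\varepsilon_j\ \text{ on }U_j .
\end{aligned}\tag{3.4}$$

Further, on $S$,

$$0\le P\le3p,\qquad P-1=(1-p)\Big(\frac p{1-2\varepsilon_0}-1\Big)\le3\varepsilon_0(1-p). \tag{3.5}$$

The first two requirements of (3.1) follow from (3.4) and (3.5).

*The integral.* Let $e=P-\mathbf 1_{\{u<4h\}}$. By (3.4) and (3.5), $e\le6\varepsilon_0$ on $S$ and $e\le6\varepsilon_0-1$ on $G$. Also $e\le9\varepsilon_j$ on $U_j\cup V_j=\{w\ge2^{J+j}h\}$. The set $\{w<2^{J+1}h\}$ and the shells $\{2^{J+j}h\le w<2^{J+j+1}h\}$, $1\le j\le K$, cover $S$. Using (3.2) we obtain

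$$\int_Se\,\mathrm dm\le m(G)\Big(-1+6\varepsilon_0+9\sum_{j\ge0}\varepsilon_j2^{D(J+j+2)}\Big)\le m(G)\Big(-1+\frac6{1024}+\frac9{127}\Big)\le0 .$$

This completes the proof of (3.1). □

The main results now follow from the two verifications of A 3).

**Theorem 3.1.** Let 1) $S\subset R^l$ be compact; 2) the conditions A 1) and A 2) hold for the Euclidean metric. Then every positive formula of degree $t$ has a Riemann partition with

$$\max_i\operatorname{diam}A_i\le C\,\Phi(D,\gamma,t)\operatorname{diam}S .$$

Proof. Rescale so that $\operatorname{diam}S=1$, and apply Lemma 2.4 and Proposition 3.1. No cell has diameter greater than one, which accounts for the minimum in (1.3). □

**Theorem 3.2.** Let 1) $S\subset R^l$ be a convex body; 2) the condition A 2) hold for the metric $\rho_S$. Then every positive formula of degree $t$ has a Riemann partition of $\rho_S$-mesh at most $C\sqrt l\,(D+l)/t$. For the uniform measure on any convex body the mesh is at most $Cl^{3/2}/t$.

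Proof. Apply Lemma 2.5 and Proposition 3.1. □

**Remark 3.1.** If the $\rho_S$-mesh is $\delta$, then $|\lambda(s)-\lambda(s_i)|\le\delta\,(2\sqrt{\lambda(s_i)}+\delta)$ for $s\in A_i$ and all $\lambda\in\mathcal L$. The cells therefore become thin near every supporting hyperplane, as the cells of the Gauss–Legendre formula do near the ends of the interval.

We return to the problem (1.1)–(1.2). Denote the total cost by

$$Q(x,s)=c^{\mathrm T}x+\min\{q^{\mathrm T}(s)y\mid y\in Y,\ Ax+Wy\ge b(s)\}.$$

Let $\mathcal R$ be a real functional of bounded random variables which depends only on the distribution, is monotone, and satisfies $\mathcal R(\zeta+a)=\mathcal R(\zeta)+a$ for constants $a$. Examples are the expectation, the essential supremum and every quantile. Let $f(x)$ be the value of $\mathcal R$ at $Q(x,\cdot)$ under $m$. Let $f_n(x)$ be its value under the distribution giving mass $m_i$ to $s_i$.

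**Corollary 3.1.** Let 1) the assumptions of Theorem 3.1 or 3.2 hold, and $\delta$ be the resulting bound for the mesh; 2) $q$ and $b$ be Lipschitzian in the corresponding metric; 3) $X$ be nonempty and (1.2) be solvable for all $x\in X$ and $s\in S$. Then

$$\sup_{x\in X}|f_n(x)-f(x)|\le L\delta,$$

where $L$ depends neither on $\mathcal R$ nor on the formula. In particular the optimal values differ by at most $L\delta$, and every minimizer of $f_n$ is $2L\delta$-optimal for $f$.

Proof. By Hoffman's theorem [9], a nonempty polyhedron with fixed constraint matrix depends on its right-hand side in a Lipschitz manner in the Hausdorff distance. Since $Y$ and $q$ are bounded, $Q(x,\cdot)$ has a Lipschitz constant $L$ independent of $x$. The step function equal to $Q(x,s_i)$ on $A_i$ differs from $Q(x,\cdot)$ by at most $L\delta$ everywhere. Since $m(A_i)=m_i$, the value of $\mathcal R$ at this step function is exactly $f_n(x)$. The assertion follows from the properties of $\mathcal R$. □

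For the expectation a bound on $\mathcal W_1$ would suffice. The exact partition gives the same error for the quantiles of all levels at once.

## 4. SHARPNESS OF THE ESTIMATES

We use Tchakaloff's theorem in the following form (see [1]). Given a probability measure on $S$ and an $N$-dimensional space of bounded Borel functions containing the constants, there is a formula with positive weights and at most $N$ nodes in $S$ which is exact on this space.

**Proposition 4.1.** Let $m$ be uniform on a convex body $S\subset R^l$. For every $t$ there is a positive formula of degree $t$ all of whose Riemann partitions have mesh at least $l/(2e(t+l))$ in the norm with unit ball $S-S$.

Proof. Take a formula with $n\le\binom{t+l}l\le(e(t+l)/l)^l$ nodes. Some cell has volume at least $\operatorname{vol}S/n$. Let $E$ be its closure and $\delta$ its diameter in the norm, so that $E-E\subset\delta(S-S)$. By the Brunn–Minkowski inequality and the Rogers–Shephard inequality $\operatorname{vol}(S-S)\le4^l\operatorname{vol}S$,

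$$2^l\operatorname{vol}E\le\operatorname{vol}(E-E)\le(4\delta)^l\operatorname{vol}S .$$

Hence $\delta\ge\frac12n^{-1/l}$. □

The logarithm in (1.3) is caused by narrow passages.

**Example.** Let $l\ge2$, $0<a\le1/100$ and $8a\le R\le1/4$. Let $K$ be the closed cone of vectors making an angle at most $a/R$ with a unit vector $e_1$. Define an inner ball, an outer shell and a bridge between them:

$$S_0=\{|s|\le R-a\},\qquad S_1=\{R+a\le|s|\le1\},\qquad S_2=K\cap\{R-a<|s|<R+a\}.$$

Let $m$ be uniform on the compact set $S=S_0\cup S_1\cup S_2$. The bridge lies within distance $2a$ of $Re_1$. So its volume is at most $\omega(2a)^l$, where $\omega$ is the volume of the unit ball.

*Condition A 1) holds with $\gamma=11R/a$.* Go from $s$ radially to the sphere of radius $|s'|$, and then along a shortest arc to $s'$. This path has length at most $5|s-s'|$. It stays in $S$ if both points lie in $S_0$, if both lie in $S_1$, or if $s\in S_2$. In the remaining case $s\in S_0$, $s'\in S_1$, we have $|s-s'|\ge2a$. Joining both points to $Re_1$ gives a path of length at most $20R+5|s-s'|\le(11R/a)|s-s'|$.

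*Condition A 2) holds with $D=5l$.* It suffices to show that for $r\le2$ the set $B(s,r)$ contains a Euclidean ball of radius $r/16$. It contains one of radius $r/8$ if $s\in S_1$, or if $s\in S_0$ and $r\le4R$. The same holds if $s\in S_2$ and $r\le4a$. Indeed, the convex set $K\cap S$ contains the ball of radius $a/2$ about $Re_1$, and we contract this ball towards $s$ in the ratio $r/(4a)$. In all other cases $s$ is at distance less than $r/2$ from some $s'\in S_1$, and we use $B(s',r/2)$.

**Proposition 4.2.** There is an absolute constant $C_1$ with the following property. If in the Example $t\ge l$ and

$$(R/(4a))^{l-1}>8\exp(C_1ta), \tag{4.1}$$

then there is a positive formula of degree $t$ all of whose Riemann partitions have Euclidean mesh at least $2a$.

Proof. Let $\chi$ be the indicator of $S_0$. We first show that

$$\min_{P\in\Pi_t}\int_{S_0\cup S_1}|P-\chi|\,\mathrm ds>\omega(2a)^l . \tag{4.2}$$

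Suppose the contrary. Averaging over the orthogonal group, we may take a minimizer of the form $P(s)=p(|s|)$, where $p$ is an even polynomial of degree at most $t$. Regard $\chi$ as a function of $u=|s|$, and put

$$E=[0,R-a]\cup[R+a,1],\qquad w(u)=(u/R)^{l-1},\qquad\eta=(2a/R)^{l-1}.$$

In polar coordinates our assumption gives $\int_Ew|p-\chi|\,\mathrm du\le2a\eta/l\le a\eta$. Thus $w|p-\chi|\le\eta$ on $E$ outside a set of length at most $a$.

Call $u\in E$ *regular* if $u\ge2a$ and $w(u)|p(u)-\chi(u)|\le\eta$. At regular points $|p-\chi|\le1$. So the polynomial $\Psi=wp(1-p)$, of degree at most $3t$, satisfies $|\Psi|\le2\eta$ there. As $|\Psi|$ is even, the set $\Omega=\{u\in[-1,1]\mid|\Psi(u)|>2\eta\}$ has length at most $10a$.

For $\beta\in[\frac12,1]$, the set of $\theta\in[-\pi,\pi)$ with $\beta\cos\theta\in\Omega$ has length

$$2\int_{\Omega\cap(-\beta,\beta)}(\beta^2-u^2)^{-1/2}\,\mathrm du .$$

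Since $\beta^2-u^2\ge(\beta-|u|)/2$ here, the mean of this length over $\beta$ is at most $8\sqrt2\cdot10a\le120a$. Fix $\beta$ for which the length is at most $120a<\pi/2$.

The trigonometric Remez inequality ([4], Section 5.1) states the following. If a real trigonometric polynomial of degree $N$ has modulus at most one outside a subset of the period of length $\sigma\le\pi/2$, then its modulus is at most $\exp(CN\sigma)$ everywhere. Applied to $\Psi(\beta\cos\theta)$, it gives an absolute constant $C_1$ with

$$|\Psi(u)|\le2\eta\exp(C_1ta)\qquad(0\le u\le\tfrac12). \tag{4.3}$$

Each of the intervals $[R-3a,R-a]$ and $[R+a,R+3a]$ contains a regular point. At these two points $|p-\chi|\le(4a/R)^{l-1}\le\frac12$. Hence $p(u)=\frac12$ for some $u\in[R/2,\frac12]$, and there $|\Psi(u)|\ge2^{1-l}/4$. Together with (4.3) this contradicts (4.1). So (4.2) holds.

By (4.2) and the Hahn–Banach theorem there is a measurable function $g$ on $S_0\cup S_1$, orthogonal to $\Pi_t$, with $|g|\le1$ and $\int_{S_0}g\,\mathrm ds>\operatorname{vol}S_2$. Put $g=0$ on $S_2$. The probability measure $(1+g)m$ agrees with $m$ on $\Pi_t$ and gives $S_0$ a mass greater than $m(S_0\cup S_2)$.

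Apply Tchakaloff's theorem to this measure and the span of $\Pi_t$ and $\chi$. We obtain a positive formula of degree $t$ for $m$ with

$$\sum_{s_i\in S_0}m_i>m(S_0\cup S_2).$$

In any Riemann partition, some cell with its node in $S_0$ must therefore meet $S_1$. That cell has diameter at least $2a$. □

**Theorem 4.1.** For all $D\ge10$, $\gamma\in[1,\infty]$ and $t\ge1$ there are a compact Euclidean set $S$, a measure $m$ satisfying A 1) and A 2) for the Euclidean metric, and a positive formula of degree $t$, such that every Riemann partition has

$$\max_i\operatorname{diam}A_i\ge C^{-1}\Phi(D,\gamma,t)\operatorname{diam}S .$$

Proof. Put $l=\lfloor D/5\rfloor$ and $\Lambda=\min\{\gamma,t/D\}$. Then $l\ge2$ and $l-1\ge D/20$. Let $\Lambda_0$ be a large absolute constant.

If $\Lambda\le\Lambda_0$, then $\Phi\le C\min\{1,D/t\}$. The unit ball of $R^l$ with the uniform measure satisfies A 1) and A 2), and Proposition 4.1 gives the assertion.

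If $\Lambda>\Lambda_0$, use the Example with

$$a=\frac{D\log\Lambda}{160\,C_1t},\qquad R=a\sqrt\Lambda .$$

Since $D/t\le1/\Lambda$, for large $\Lambda_0$ we have $t\ge l$, $a\le1/100$, $8a\le R\le1/4$ and $11R/a\le\Lambda\le\gamma$. Moreover

$$(l-1)\log\frac{\sqrt\Lambda}4\ge\frac{D\log\Lambda}{80}>\log8+\frac{D\log\Lambda}{160},$$

which is (4.1). By Proposition 4.2 the mesh is at least $2a=a\operatorname{diam}S$, and $a\ge C^{-1}\Phi$. □

**Remark 4.1.** Connectedness cannot be omitted. Let $m$ be uniform on $[-2,-1]\cup[1,2]$. The indicator of one interval is not a polynomial on $S$. The Hahn–Banach argument above therefore gives positive formulae of every degree which assign this interval a weight greater than $\frac12$. All their Riemann partitions have mesh at least $2$. So in the generality of Vainikko's lemma the ratios $m_i/m(A_i)$ cannot be made equal to one.

**Remark 4.2.** By (2.4), Proposition 4.1 and Theorem 3.2, for $t\ge l$ the worst $\rho_S$-mesh for the uniform measure on any convex body lies between $C^{-1}l/t$ and $Cl^{3/2}/t$. The order in $t$ is thus exact. We do not know whether the additional factor $\sqrt l$ is needed.

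## REFERENCES

[1] C. Bayer and J. Teichmann: The proof of Tchakaloff's theorem. Proc. Amer. Math. Soc. *134* (2006), 3035–3040.

[2] B. Borda and J.-C. Cuenin: Smoothing inequalities for transport metrics in compact spaces. arXiv:2510.21380.

[3] B. Borda and F. Giannoni: Equidistribution of number theoretic point sets in the torus and the sphere in Wasserstein metric and $L^2$ discrepancy. arXiv:2610.10881.

[4] P. Borwein and T. Erdélyi: Polynomials and Polynomial Inequalities. Springer, New York 1995.

[5] F. Dai and A. Prymak: Optimal polynomial meshes exist on any multivariate convex domain. arXiv:2205.14111.

[6] F. Dai and A. Prymak: Polynomial approximation on $C^2$-domains. arXiv:2206.01544.

[7] M. Dubiner: The theory of multi-dimensional polynomial approximation. J. Anal. Math. *67* (1995), 39–116.

[8] P. J. Grabner and R. F. Tichy: Spherical designs, discrepancy and numerical integration. Math. Comp. *60* (1993), 327–336.

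[9] A. J. Hoffman: On approximate solutions of systems of linear inequalities. J. Res. Nat. Bur. Standards *49* (1952), 263–265.

[10] P. Indyk and A. Naor: Nearest-neighbor-preserving embeddings. ACM Trans. Algorithms *3* (2007), 3, Art. 31.

[11] J. Kiefer and J. Wolfowitz: The equivalence of two extremum problems. Canad. J. Math. *12* (1960), 363–366.

[12] S. Kimmel, G. H. Low and T. J. Yoder: Robust calibration of a universal single-qubit gate set via robust phase estimation. Phys. Rev. A *92* (2015), 062315.

[13] R. Lepp: Approximate solution of stochastic programming problems with recourse. Kybernetika *23* (1987), 6, 476–482.

[14] D. J. Newman and H. S. Shapiro: Jackson's theorem in higher dimensions. In: On Approximation Theory. Birkhäuser, Basel 1964, 208–219.

[15] G. Szegő: Orthogonal Polynomials. Fourth edition. Amer. Math. Soc., Providence 1975.

[16] G. Vainikko: On convergence of quadrature formulae method for integral equations with discontinuous kernels. Sibirsk. Mat. Ž. *12* (1971), 1, 40–53.

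[17] R. Vershynin: High-Dimensional Probability. Cambridge University Press, Cambridge 2018.

[18] V. A. Yudin: Covering a sphere and extremal properties of orthogonal polynomials. Discrete Math. Appl. *5* (1995), 371–379.
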